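\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Par}{Par}
\DeclareMathOperator{\Or}{Or}
\DeclareMathOperator{\Vote}{Vote}

\title{On sample complexity of ensembles of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the VC-density of a class is its amortized VC-dimension: it is the exact coefficient of $T\log_2T$ in the largest VC-dimension of an ensemble of $T$ copies of the class. We deduce that the sample complexity of a large majority vote of o-minimal neural networks is determined, up to absolute constants, by the number of degrees of freedom of one network.
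\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\subsection{Introduction}

Recall that an \emph{ensemble} over a class $\cH$ of binary functions on $X$ consists of members $h_1,\dots,h_T\in\cH$ and a rule $g\colon\{0,1\}^T\to\{0,1\}$ that combines their outputs. Standard rules are parity $\Par_T$, strict majority $\Maj_T$ and union $\Or_T$. The members may read \emph{separate inputs}, as in a tree committee machine, or a \emph{common input}, as in bagging. This gives two classes, on $X^T$ and on $X$ respectively:
\begin{align*}
g[\cH]&=\{(x_1,\dots,x_T)\mapsto g(h_1(x_1),\dots,h_T(x_T)) : h_i\in\cH\},\\
g\langle\cH\rangle&=\{x\mapsto g(h_1(x),\dots,h_T(x)) : h_i\in\cH\}.
\end{align*}
Boosting uses the class $\Vote_T\langle\cH\rangle$ of weighted votes $\one[\sum_ic_ih_i(x)>c_0]$ with arbitrary real $c_i$.

Suppose that $\cH$ is given by a neural network with $m$ weights and o-minimal activations. Usvyatsov \cite{U} pointed out that the VC-density of $\cH$ is at most $m$, although its VC-dimension can be far larger. He proposed that sample complexity should reflect the former, which he viewed as counting degrees of freedom. For a single network this cannot hold with an absolute constant. Indeed, VC-dimension bounds sample complexity from below, and one hidden unit whose activation is a sine restricted to a long interval already gives arbitrarily large VC-dimension. (The constant in the growth bound $O(k^m)$ depends on the network. It is omitted in Section 3 of \cite{U} and absorbed into $\hat C$ in Section 4.)

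We therefore ask an amortized question. \emph{When many copies of a class are used together, is the cost of each copy its VC-dimension or its VC-density?}

The known general answers are in terms of $D=\VC(\cH)$. Blumer, Ehrenfeucht, Haussler and Warmuth \cite{BEHW} bound the VC-dimension of $T$-fold unions by $2DT\log(3T)$. Freund and Schapire \cite{FS}, following Baum and Haussler \cite{BH}, bound that of weighted votes by $2(D+1)(T+1)\log(e(T+1))$. The order $DT\log T$ is attained by specially constructed classes (Eisenstat and Angluin \cite{EA}, Eisenstat \cite{E}) and by half-spaces in dimension at least four (Csik\'os, Mustafa and Kupavskii \cite{CMK}). For threshold circuits, Sakurai \cite{S} has lower bounds within a constant factor of the counting bound. None of these results identifies the cost of a given class. The distinction matters for networks: $D$ is finite in great generality \cite{Kr}, but it can be of order $m^2$ even for ReLU \cite{BHLM}.

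\smallskip

We show that the answer is VC-density. For \emph{every} class of finite VC-dimension,
\[
\limsup_{T\to\infty}\frac{\max_g\VC(g[\cH])}{T\log T}=\vc(\cH),
\]
and parity is an asymptotically optimal rule (Theorem \ref{thm:parity}). For a network with $d\le m$ degrees of freedom, in the sense of Definition \ref{dfn:dof}, majority is optimal too (Theorem \ref{thm:majority}):
\[
\VC(\Maj_T[\cH])=dT\log T+O(T\log\log T).
\]
With a common input of dimension at least two we obtain (Theorem \ref{thm:common})
\[
\tfrac{d}{24}\,T\log\tfrac T4\le\VC(\Maj_T\langle\cH\rangle)\le\VC(\Vote_T\langle\cH\rangle)\le(d-1+o(1))\,T\log T.
\]
So once $T$ is large, all these ensembles have sample complexity
\[
\Theta\left(\frac{dT\log T+\log(1/\delta)}{\eps^2}\right)
\]
with \emph{absolute} constants, whatever the depth and the activations. Finally, the coefficient $d-1$ comes from a bound valid for all classes, and we prove that this general bound is sharp. As a result, for fixed $D\ge2$ the optimal form of the estimates of \cite{BEHW} and \cite{FS} is $(D-1+o(1))\,T\log T$ (Theorem \ref{thm:union}).

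Our upper bounds are the counting argument of \cite{BH,BEHW}, applied to the growth function itself. The contribution is in the lower bounds. For parities of perceptrons on random inputs, saturation of the counting bound was predicted by the replica method in \cite{BHK}. Other borrowed ideas are credited where they are used.

\subsection{Notation}

All logarithms written $\log$ are binary, and $[N]=\{1,\dots,N\}$. Unless they are called absolute, implied constants may depend on $\cH$, but never on $T$ or on the rule $g$.

\section{The setting}

\subsection{VC-dimension}

A \emph{trace} of $\cH$ on a tuple $(x_1,\dots,x_k)$ is a vector $(h(x_1),\dots,h(x_k))$ with $h\in\cH$. The growth function $\tau(k)=\tau_\cH(k)$ is the largest number of traces on a $k$-tuple, and $\VC(\cH)$ is the largest $k$ with $\tau(k)=2^k$.

\begin{fct}\label{fct:vc}
Let $1\le D=\VC(\cH)<\infty$.
\begin{enumerate}
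\item (Sauer--Shelah) $\tau(k)\le(ek/D)^D$ for $k\ge D$.
\item (\cite{HLW}) If $V$ is the set of traces on a tuple, then at most $D|V|$ unordered pairs in $V$ differ in exactly one coordinate.
\item (\cite[Theorem 6.8]{SB}) Under the usual measurability assumptions, and for small $\eps,\delta$, the sample complexities of agnostic PAC learning and of uniform convergence lie between absolute constant multiples of $(D+\log(1/\delta))/\eps^2$.
\end{enumerate}
\end{fct}

By (3), all our statements on sample complexity reduce to statements on VC-dimension.

\subsection{VC-density}

The VC-density is $\vc(\cH)=\limsup_k\log\tau(k)/\log k$. We need to know that the growth function has no sudden jumps.

\begin{lem}\label{lem:regular}
If $l\ge k\ge D=\VC(\cH)\ge1$, then $\tau(l)\le(el/k)^D\tau(k)$.
\end{lem}

\begin{proof}
Take a $(k+1)$-tuple with $\tau(k+1)$ traces. By Fact \ref{fct:vc}(2), some coordinate can be deleted so that at most $D\tau(k+1)/(k+1)$ pairs of traces merge. Hence $\tau(k)\ge(1-\frac D{k+1})\tau(k+1)$, so $\tau(k)/\binom kD$ is nonincreasing. Now use $(k/D)^D\le\binom kD$ and $\binom lD\le(el/D)^D$.
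\end{proof}

\subsection{O-minimality}

Fix an o-minimal expansion of the real field. ``Definable'' allows parameters. We use definable choice, $C^r$ cell decomposition and the basic properties of dimension, for which see \cite{vdD}.

\begin{fct}[\cite{KM,JL,ADHMS}]\label{fct:density}
A definable family of subsets of $\R^n$ indexed by $\R^m$ has growth function $O(k^m)$.
\end{fct}

By a \emph{network} $\cC$ we mean a feedforward architecture on $n$ real inputs, in which each unit applies its activation to an affine function of its predecessors. The coefficients of these affine functions, including the biases, are the $m$ weights, and they vary freely. The output activation is $\one[z>0]$. Each hidden activation is definable, and is either continuous, or equal to $\one[z>0]$, or restricted analytic (analytic near an interval $[a,b]$ with $a<b$, and set to zero outside it). Write $X_w\subseteq\R^n$ for the set accepted with weights $w\in\R^m$, and $\cH$ for the class of indicators of these sets.

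Put $w\sim w'$ if $X_w\mathbin\triangle X_{w'}$ has empty interior, or equivalently is Lebesgue null. This is a definable equivalence relation, so it has a definable set of representatives $W\subseteq\R^m$.

\begin{dfn}\label{dfn:dof}
The number of \emph{degrees of freedom} of $\cC$ is $d=\dim W$.
\end{dfn}

This does not depend on the choice of $W$, and $d\le m$. A perceptron has $d=n$.

\begin{lem}\label{lem:upper}
The class of a network satisfies $\tau(k)=O(k^d)$. It contains both constant functions, and the complement of a trace is a trace.
\end{lem}

\begin{proof}
Fix a finite tuple of inputs and a weight vector. Lower the output bias slightly, so that the labels are unchanged and the argument of the output unit is nonzero on the tuple. Negating this argument now complements the trace. The constants are obtained from the output bias alone.

Next, go through the hidden units in reverse topological order. Replace the argument $z$ of a threshold unit by $z-\eta$, and that of a restricted analytic unit by $c+(1-\eta)(z-c)$, where $c=(a+b)/2$. For small $\eta>0$ the new arguments on the tuple avoid the discontinuities, and the values of the unit change arbitrarily little. The later units already avoid their discontinuities. So if $\eta$ is small enough they still do, and the labels are unchanged. At the end we have a hypothesis with the given trace which is constant near each point of the tuple.

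Choose such a hypothesis for every trace. Move the points slightly, keeping all labels, so that each chosen hypothesis agrees there with its representative in $W$. This only requires avoiding finitely many null sets. Thus $\{X_w:w\in W\}$ has the same growth function as $\cH$. Since $W$ is a finite union of cells, each in definable bijection with some $\R^e$ with $e\le d$, Fact \ref{fct:density} applies.
\end{proof}

In the other direction, $d$ pieces of the decision boundary can be moved independently.

\begin{lem}\label{lem:frame}
Let $d\ge1$. There are a subfamily $(X_u)$ indexed by a neighborhood of $0\in\R^d$, points $x_1,\dots,x_d\in\R^n$, and $C^2$ functions $\Phi_j(u,x)$ defined near $(0,x_j)$ and vanishing there, such that:
\begin{enumerate}
\item $x\in X_u$ if $\Phi_j(u,x)>0$, and $x\notin X_u$ if $\Phi_j(u,x)<0$;
\item $\nabla_x\Phi_j(0,x_j)\neq0$;
\item the vectors $\nabla_u\Phi_j(0,x_j)$, $j\in[d]$, are linearly independent.
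\end{enumerate}
\end{lem}

\begin{proof}
Parametrize a $d$-dimensional cell of $W$ by an open box $U\subseteq\R^d$. The sets $X_u$, $u\in U$, are pairwise inequivalent. Take a $C^2$ cell decomposition of $\R^d\times\R^n$ compatible with $U\times\R^n$ and with $E=\{(u,x):x\in X_u\}$. Shrink $U$ into an open cell of the induced decomposition of $\R^d$.

We work in $U\times\R^n$. Let $\Gamma$ be the union of the cells of codimension one. Each of them is locally a graph expressing one coordinate of $x$ as a $C^2$ function of the other variables. Let $Z$ be the closure of the union of their frontiers and of all cells of higher codimension. Then $\dim Z\le d+n-2$. After decomposing $Z$ and shrinking $U$ again, we may assume that $Z$ is a finite union of images of $C^1$ maps
\begin{equation}\label{eq:Z}
U\times(0,1)^e\ni(u,t)\longmapsto(u,\zeta(u,t)),\qquad e\le n-2 .
\end{equation}

Put $\Omega=(U\times\R^n)\setminus Z$. The set $\Gamma\cap\Omega$ is a closed $C^2$ hypersurface of $\Omega$. Near each of its points it has two sides. Each side lies in one open cell, hence inside $E$ or outside $E$. Let $\Sigma$ be the set of points where exactly one side lies inside $E$. It is definable, and it is open and closed in $\Gamma\cap\Omega$. There is a locally constant function $\chi$ on $\Omega\setminus\Sigma$ which equals $\one_E$ off $\Gamma$.

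At every point of $\Sigma$ the graph description gives a function $\Phi$ satisfying (1) and (2). Let $L(u)$ be the span of the vectors $\nabla_u\Phi$ at all points $(u,x)\in\Sigma$. If $L(u)=\R^d$ for some $u$, we translate $u$ to $0$ and are done.

Otherwise, choose definably a nonzero vector $v(u)\perp L(u)$, and shrink $U$ so that $v$ is $C^1$. The field $(v,0)$ is tangent to $\Sigma$. Let $c\colon[0,t_0]\to U$ be an integral curve of $v$ with distinct endpoints. By \eqref{eq:Z}, the set of $x$ for which the path $t\mapsto(c(t),x)$ meets $Z$ is a finite union of $C^1$ images of sets of dimension at most $n-1$. Hence for almost every $x$ this path stays in $\Omega$ and has both endpoints off $\Gamma$. The set of times at which it lies in $\Sigma$ is closed. It is also open, by uniqueness of integral curves, and so it is empty. Therefore $\chi$ is constant along the path. It follows that $X_{c(0)}$ and $X_{c(t_0)}$ differ by a null set, a contradiction.
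\end{proof}

\begin{cor}\label{cor:chains}
There are maps $z_1,\dots,z_d\colon\R\to\R^n$ and hypotheses $h_\theta\in\cH$, $\theta\in\R^d$, with $h_\theta(z_j(y))=\one[y<\theta_j]$ whenever $y\ne\theta_j$. Consequently $\vc(\cH)=d$.
\end{cor}

\begin{proof}
Let $\mathbf n_j=-\nabla_x\Phi_j(0,x_j)$ and $z_j(y)=x_j+y\mathbf n_j$. By the implicit function theorem, for small $u$ and $y$ the sign of $\Phi_j(u,z_j(y))$ is that of $\psi_j(u)-y$, where the functions $\psi_j$ vanish at $0$ and have independent differentials there. So the image of $(\psi_1,\dots,\psi_d)$ contains a cube $(-\eta,\eta)^d$. Reparametrize $(-\eta,\eta)$ increasingly by $\R$. Taking $k$ points on each curve gives $\tau(dk)\ge(k+1)^d$, and Lemma \ref{lem:upper} gives the matching upper bound.
\end{proof}

\section{Sample complexity I}

In this section the members read separate inputs. Let $\cH$ be any class with $1\le D=\VC(\cH)<\infty$, and let $g$ be any rule.

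A trace of $g[\cH]$ is determined by one trace of each member. So if $N$ points are shattered, then $2^N\le\tau(N)^T$. By the Sauer--Shelah lemma $N=O(T\log T)$. Lemma \ref{lem:regular} then gives $\log\tau(N)\le\log\tau(T)+O(\log\log T)$. Therefore
\begin{equation}\label{eq:count}
\VC(g[\cH])\le T\log\tau(T)+O(T\log\log T).
\end{equation}
This count is attained, whatever the class.

\begin{thm}\label{thm:parity}
For every class with $1\le D=\VC(\cH)<\infty$,
\[
\VC(\Par_T[\cH])=T\log\tau_\cH(T)+O(T\log\log T),
\]
where the implied constant depends only on $D$. In particular,
\[
\limsup_{T\to\infty}\frac{\VC(\Par_T[\cH])}{T\log T}
=\limsup_{T\to\infty}\frac{\max_g\VC(g[\cH])}{T\log T}=\vc(\cH).
\]
\end{thm}

\begin{proof}
We first realize half of all labelings by a collision estimate, as in the leftover hash lemma \cite{ILL}. We then reach the rest by a doubling argument familiar from covering codes \cite{CHLL}.

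Let $T$ be large, and put
\[
M=\lfloor T/\log^2T\rfloor,\qquad T_0=T-\lceil2\log T\rceil,\qquad r_0=\lceil M\ln T\rceil .
\]
Take a tuple $(z_1,\dots,z_M)$ with $\tau(M)$ traces. Choose $\cH_0\subseteq\cH$ consisting of $Q\ge\tau(M)/2$ hypotheses with distinct traces and with the same value at $z_1$. Let
\[
N=\lfloor(T_0-r_0)\log Q\rfloor-T_0-1 .
\]
Since $\log Q=O(\log T)$, we have $N=T\log\tau(M)-O(T)$. By Lemma \ref{lem:regular} this is $T\log\tau(T)-O(T\log\log T)$. It remains to shatter $N$ points. We may assume $N>0$, so that $Q\ge2$.

Choose the first $T_0$ coordinates of $N$ points independently and uniformly from $z_1,\dots,z_M$. Independently, choose two uniform ensembles $\mathbf h,\mathbf h'\in\cH_0^{T_0}$. Let $\rho_i$ be the fraction of the points $z_1,\dots,z_M$ on which $h_i$ and $h_i'$ differ. If $h_i\ne h_i'$, then $1/M\le\rho_i\le1-1/M$. Hence two given ensembles that differ in $r$ members have the same parity at one random point with probability
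\[
\frac12\Bigl(1+\prod_i(1-2\rho_i)\Bigr)\le\frac12\bigl(1+e^{-2r/M}\bigr).
\]
For $r\ge r_0$, they agree at all $N$ points with probability at most $2^{-N}(1+T^{-2})^N\le\frac32\,2^{-N}$. The probability that $r<r_0$ is at most $2^{T_0}Q^{-(T_0-r_0)}\le\frac12\,2^{-N}$. So for some choice of the points, two random ensembles give the same labeling with probability at most $2^{1-N}$. By Cauchy--Schwarz, the first $T_0$ members realize at least half of $\mathbb F_2^N$.

Now add the remaining members one at a time. Let $Y\subseteq\mathbb F_2^N$ be the set of labelings not yet realized. The average of $|Y\cap(Y+a)|$ over $a\in\mathbb F_2^N$ is $|Y|^2/2^N$. Fix $a$ for which it is at most this average. Take distinct $h,h'\in\cH_0$ and a point $z$ where they differ. At the $j$-th point, give the new member the input $z$ if $a_j=1$, and $z_1$ otherwise. The traces of $h$ and $h'$ then differ by $a$, so the new set of unrealized labelings lies in a translate of $Y\cap(Y+a)$.

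Each step thus replaces the density of $Y$ by at most its square. After $\lceil2\log T\rceil$ steps the density is at most $2^{-T^2}<2^{-N}$, and $Y$ is empty.
\end{proof}

The rule matters: for half-lines, $\Or_T[\cH]$ consists of complements of orthants and has VC-dimension only $T$. For networks, however, every symmetric rule that switches away from the extremes does as well as parity.

\begin{thm}\label{thm:majority}
Let $\cH$ be given by a network with $d$ degrees of freedom. Let $g$ depend only on the number of ones, and suppose that it takes different values at $r$ and $r+1$ ones for some $r$ with $T/\log T\le r\le T-T/\log T$. Then
\[
\VC(g[\cH])=dT\log T+O(T\log\log T).
\]
In particular, this holds for $g=\Maj_T$.
\end{thm}

\begin{proof}
The upper bound follows from \eqref{eq:count} and Lemma \ref{lem:upper}. For the lower bound we keep the multiset of thresholds fixed, which keeps the vote near $r$. The labels are stored in the choice of which member gets which threshold.

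Let $T$ be large, and put
\[
K=\lfloor T/\log T\rfloor,\quad B=K-\lceil K/\log K\rceil,\quad s=\lfloor\log K-2\log\log K-2\rfloor .
\]
We claim that there are maps $\varphi_1,\dots,\varphi_B\colon[K]\to\{0,1\}^s$ such that, for any words $\omega_1,\dots,\omega_B\in\{0,1\}^s$, some injection $\pi\colon[B]\to[K]$ satisfies $\varphi_b(\pi(b))=\omega_b$ for all $b$.

Choose all values $\varphi_b(i)$ independently and uniformly. By Hall's theorem, failure gives $t\ge1$ indices $b$, words $\omega_b$ for them, and a set of size $t-1$ containing all the corresponding sets $\varphi_b^{-1}(\omega_b)$. There are at most $K^{3t}$ choices of these data. Each occurs with probability at most $\exp(-2^{-s}t(K-B))\le K^{-4t}$. Since $\sum_{t\ge1}K^{-t}<1$, the claim follows.

Form $G=\lfloor T/K\rfloor$ disjoint groups of $K$ members, each identified with $[K]$. For every group, every $b\in[B]$ and every $\iota\in[s]$, define a vector $y\in\R^T$ as follows. For $i$ in the group, let
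\[
y_i=b-\tfrac13\ \text{ if }\varphi_b(i)_\iota=1,\qquad y_i=b+\tfrac13\ \text{ otherwise.}
\]
Set $y_i=-1$ for exactly $r-(B-b)$ of the other members, and $y_i=B+1$ for the rest. This is possible because $K\le r\le T-K$.

Prescribe words $\omega_b$ for each group, and take the corresponding injections $\pi$. In each group, give member $\pi(b)$ the threshold $b$. Give all remaining members the threshold $0$. For the vector $y$ above, the number of members $i$ whose threshold exceeds $y_i$ is
\[
\bigl(r-(B-b)\bigr)+(B-b)+\varphi_b(\pi(b))_\iota=r+(\omega_b)_\iota ,
\]
and there are no ties. So these $GBs$ vectors are shattered by $g$ applied to threshold functions.

Finally, use Corollary \ref{cor:chains}. For each of these vectors $y$ and each $j\in[d]$, take the point $(z_j(y_1),\dots,z_j(y_T))$. Its label under an ensemble of hypotheses $h_\theta$ depends only on the $j$-th coordinates of the vectors $\theta$. These coordinates can be chosen separately for each $j$. Hence
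\[
\VC(g[\cH])\ge dGBs=dT\log T-O(T\log\log T).\qedhere
\]
\end{proof}

\section{Sample complexity II}

We now let the members read a common input. Their order then carries no information, and this lowers the coefficient in the counting bound by one.

Let $1\le D=\VC(\cH)<\infty$, and suppose that $\Vote_T\langle\cH\rangle$ shatters $N>T$ points. There are at most $\binom{\tau(N)+T}T$ multisets of $T$ traces. Half-spaces in $\R^T$ have VC-dimension $T+1$, so
\[
2^N\le\Bigl(e+\frac{e\,\tau(N)}T\Bigr)^T\Bigl(\frac{eN}{T+1}\Bigr)^{T+1}.
\]
As before $N=O(T\log T)$, and Lemma \ref{lem:regular} gives
\begin{equation}\label{eq:vote}
\VC(\Vote_T\langle\cH\rangle)\le T\log\Bigl(1+\frac{\tau(T)}T\Bigr)+O(T\log\log T),
\end{equation}
with an implied constant depending only on $D$. Majorities and unions are special weighted votes.

\begin{thm}\label{thm:common}
Let $\cH$ be given by a network with $n\ge2$ inputs and $d\ge1$ degrees of freedom, in which every unit that reads an input reads all of them. Then for $T\ge4$,
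\begin{align*}
\frac d{24}\,T\log\frac T4\le\VC(\Maj_T\langle\cH\rangle)&\le\VC(\Vote_T\langle\cH\rangle)\\
&\le(d-1)T\log T+O(T\log\log T).
\end{align*}
\end{thm}

The assumption $n\ge2$ is necessary. On the line, each member is a union of boundedly many intervals and points, so the VC-dimension is $O(T)$.

We need two lemmas. The first says that on finite sets a network can imitate $d/3$ half-planes with a common slope and independent intercepts.

\begin{lem}\label{lem:lines}
Under the assumptions of Theorem \ref{thm:common}, there is $J\subseteq[d]$ with $|J|\ge d/3$ and the following property. Given finitely many pairs $(\mu,c)\in\R\times\R^J$ and finitely many triples $(j,\xi,y)\in J\times\R^2$, there are $h_{\mu,c}\in\cH$ and $z_{j,\xi,y}\in\R^n$ such that
\[
h_{\mu,c}(z_{j,\xi,y})=\one[y<\mu\xi+c_j]\qquad\text{whenever }y\ne\mu\xi+c_j .
\]
\end{lem}

\begin{proof}
The class is closed under affine substitutions in the input. So we may enlarge the family of Lemma \ref{lem:frame} to
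\[
X_p=\{x:x+A(x)\in X_u\},\qquad p=(u,A),
\]
where $A$ is an affine map of $\R^n$. Let $\mathbf n_j=-\nabla_x\Phi_j(0,x_j)$, and let $\mathbf t_j\perp\mathbf n_j$ be a unit vector. By the implicit function theorem there is a $C^2$ function $\psi_j$, with $\psi_j(0,0)=0$, such that for small $\xi,y,p$ the point $x_j+\xi\mathbf t_j+y\mathbf n_j$ lies in $X_p$ if $y<\psi_j(\xi,p)$, and outside $X_p$ if $y>\psi_j(\xi,p)$.

Consider the linear functionals $f_j=D_p\psi_j(0,0)$ and $f_j'=\partial_\xi D_p\psi_j(0,0)$. The $f_j$ are independent, by Lemma \ref{lem:frame}(3). For the shear $A(x)=\langle x-x_j,\mathbf t_j\rangle\mathbf n_j$ we have $\psi_j(\xi,(0,tA))=\psi_j(\xi,0)-t\xi$. Thus $f_j(0,A)=0$ and $f_j'(0,A)=-1$, so $f_j'$ is not a multiple of $f_j$.

We claim that there are $J$ with $|J|\ge d/3$ and a vector $v$ such that
\begin{equation}\label{eq:v}
f_j(v)=0,\qquad f_j'(v)\ne0\qquad(j\in J).
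\end{equation}
Let $J_0$ be maximal such that the $2|J_0|$ functionals $f_j,f_j'$, $j\in J_0$, are independent, and let $S$ be their span. If $|J_0|\ge d/3$, take $J=J_0$. Otherwise $\dim S<2d/3$, and we can choose $J$ with $|J|>d/3$ so that the $f_j$, $j\in J$, are independent modulo $S$. By maximality, for each $j\in J$ there is a scalar $\kappa_j$ with $f_j'-\kappa_jf_j\in S\setminus\{0\}$. Choose a vector on which none of these functionals vanishes. Adding a suitable vector annihilated by $S$ makes all $f_j$, $j\in J$, vanish on it. This gives \eqref{eq:v}.

Choose vectors $e_l$, $l\in J$, with $f_j(e_l)=\one[j=l]$ for $j\in J$. For small $\lambda,\eta>0$ put
\[
p=\frac\mu\lambda\,v+\sum_{l\in J}c_le_l,\qquad \xi'=\frac{\lambda\xi}{f_j'(v)} .
\]
Let $h_{\mu,c}$ be the indicator of $X_{\eta p}$, and let
\[
z_{j,\xi,y}=x_j+\xi'\mathbf t_j+\bigl(\psi_j(\xi',0)+\eta y\bigr)\mathbf n_j .
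\]
The label is decided by comparing $y$ with $\eta^{-1}(\psi_j(\xi',\eta p)-\psi_j(\xi',0))$. As $\eta\to0$, this quantity tends to
\[
D_p\psi_j(\xi',0)\,p=\bigl(f_j+\xi'f_j'+o(\lambda)\bigr)p=c_j+\mu\xi+o(1)\qquad(\lambda\to0).
\]
Only finitely many strict inequalities are required. It suffices to fix $\lambda$ small, and then $\eta$ small.
\end{proof}

The second lemma is a form of the known description of binary nets in the square by independent signs; see Bilyk and Feldheim \cite{BF}. Related dyadic constructions underlie \cite{PT,CMK}.

\begin{lem}\label{lem:net}
Let $K=2^q$. Let $I$ be the set of the $qK/2$ pairs $(a,b)\in(0,K)^2$ such that, for some $r\in[q]$, $a$ is an odd multiple of $2^{r-1}$ and $b$ is an odd multiple of $2^{q-r}$. For every $\omega\colon I\to\{0,1\}$ there is a permutation $\beta$ of $\{0,\dots,K-1\}$ with
\[
\#\{\alpha<a:\beta(\alpha)<b\}=\frac{ab}K-\frac12+\omega(a,b)\qquad\text{for all }(a,b)\in I.
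\]
\end{lem}

\begin{proof}
Number the binary digits $\alpha_1,\dots,\alpha_q$ of $\alpha$ from the least significant, and the digits $\beta_1,\dots,\beta_q$ of $\beta=\beta(\alpha)$ from the most significant. Define recursively
\[
\beta_r=\alpha_r\oplus\sigma_r(\beta_{<r},\alpha_{>r}),
\]
where the bits $\sigma_r(\cdot,\cdot)$ will be chosen below. By induction, $\alpha\mapsto(\beta_{\le r},\alpha_{>r})$ is a bijection for $0\le r\le q$. So every dyadic box of width $2^r$ and height $2^{q-r}$ contains exactly one point $(\alpha,\beta(\alpha))$. Writing $\nu(a,b)$ for the count in the statement, we get $\nu(a,b)=ab/K$ whenever $2^r\mid a$ and $2^{q-r}\mid b$ for some $r$.

Let $(a,b)\in I$ correspond to $r$, and put $a'=a-2^{r-1}$ and $b'=b-2^{q-r}$. The last formula applies to $(a',b)$, $(a,b')$ and $(a',b')$. By inclusion--exclusion, $\nu(a,b)-ab/K+1/2$ is the number of points in $[a',a)\times[b',b)$. This box prescribes $\alpha_{>r}$ and $\beta_{<r}$, and requires $\alpha_r=\beta_r=0$. It contains one point if $\sigma_r(\beta_{<r},\alpha_{>r})=0$, and none otherwise. Different pairs in $I$ use different bits, so we can realize $\omega$.
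\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:common}]
The upper bound follows from \eqref{eq:vote} and Lemma \ref{lem:upper}. For the lower bound, choose $K=2^q$ with $T/4<K\le T/2$.

For integers $\alpha,\beta,a,b$, the sum $3^{\alpha-a}+3^{\beta-b}$ is at most $2/3$ if $\alpha<a$ and $\beta<b$, and exceeds $1$ otherwise. Apply Lemma \ref{lem:lines} with
\[
\mu=3^\alpha,\qquad c_j=-3^{\beta^j},\qquad \xi=-3^{b-a},\qquad y=-3^b,
\]
where $\alpha$ and all $\beta^j$ range over $\{0,\dots,K-1\}$, and $(a,b)\in I$. We obtain points indexed by $(j,a,b)\in J\times I$, and hypotheses indexed by $(\alpha,(\beta^j)_{j\in J})$, with labels $\one[\alpha<a,\ \beta^j<b]$.

Let $\omega$ be a labeling of $J\times I$. For each $j$, take the permutation $\beta^j(\cdot)$ given by Lemma \ref{lem:net} for $\omega(j,\cdot,\cdot)$. The $K$ hypotheses indexed by $(\alpha,(\beta^j(\alpha))_j)$ cast $ab/K-1/2+\omega(j,a,b)$ votes at the point $(j,a,b)$.

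Now take the $K$ hypotheses obtained in the same way from the zero labeling, and add to the ensemble $K$ members with the complementary traces (Lemma \ref{lem:upper}). The total becomes $K+\omega(j,a,b)$. Complete the ensemble with $T-2K$ constants, of which $\lfloor T/2\rfloor-K$ equal $1$. The majority is then $\omega$. Hence
\[
\VC(\Maj_T\langle\cH\rangle)\ge\frac d3\cdot\frac{qK}2\ge\frac d{24}\,T\log\frac T4 .\qedhere
\]
\end{proof}

Together with Theorem \ref{thm:majority} and Fact \ref{fct:vc}(3), this gives the promised statement on learning.

\begin{cor}
For every network as in Theorem \ref{thm:common} there is $T_0$ such that, for $T\ge T_0$, each of $\Maj_T[\cH]$, $\Maj_T\langle\cH\rangle$ and $\Vote_T\langle\cH\rangle$ has sample complexity between absolute constant multiples of
\[
\frac{dT\log T+\log(1/\delta)}{\eps^2}.
\]
\end{cor}

These ensembles have about $mT$ weights. So for them the almost linear bound sought in \cite{U} holds with an absolute constant and without a factor $\log(1/\eps)$, while a linear bound fails.

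We have not determined the exact coefficient for a given network with a common input. For general classes, however, the bound \eqref{eq:vote} is sharp, already for unions. As in \cite{EA}, the example is a random set system. The exact constant comes from using sets of many sizes and adapting the size to the stage of a greedy covering.

\begin{thm}\label{thm:union}
Fix an integer $D\ge2$. Over all classes of VC-dimension at most $D$, the largest values of $\VC(\Or_T\langle\cH\rangle)$ and of $\VC(\Vote_T\langle\cH\rangle)$ are both
\[
(D-1+o(1))\,T\log T .
\]
A single class with $\VC(\cH)=\vc(\cH)=D$ attains this asymptotic.
\end{thm}

\begin{proof}
The upper bound is \eqref{eq:vote} together with the Sauer--Shelah lemma. For the lower bound, fix $0<\gamma<1/4$, let $N$ be large, and put $\Lambda=\lfloor\log^4N\rfloor$.

Perform $Q=\lceil N^{D-\gamma}\rceil$ trials. In each trial, choose $\ell\in[\Lambda]$ uniformly, and then $\ell$ independent uniform elements of $[N]$. Accept the resulting set if these elements are distinct and it shares fewer than $D$ points with every set accepted earlier.

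For disjoint $P,Z\subseteq[N]$ with $|P|\ge N/\log^2N$, put
\[
\sigma_Z(i)=\frac{(D-1-2\gamma)\log N}{\gamma+\log(1+|Z|/i)},\qquad s=\lfloor\sigma_Z(|P|)\rfloor .
\]
Uniformly in $P$ and $Z$, we have $s\to\infty$ and $s=O(\log N)$. We claim that with positive probability, for every such pair, some accepted set misses $Z$ and has exactly $s$ points in $P$.

Fix $P$ and $Z$, fix a trial, and condition on the earlier trials. Let $\nu$ be the distribution obtained from the uniform one on $[N]$ by spreading the mass of $Z$ evenly over $P$. Its atoms are at most $\log^2N/N$. Sample from $\nu$ until the $s$-th visit to $P$. The expected length is $O(\log^3N)$, so the length is at most $\Lambda$ with probability $1-o(1)$. The probability that the first $\Lambda$ samples contain a repetition, or $D$ points of an earlier accepted set, is at most
\[
\frac{\Lambda^2\log^2N}N+Q\Lambda^D\Bigl(\frac{\Lambda\log^2N}N\Bigr)^D=o(1).
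\]
Thus, with probability at least $1/2$, the stopped sequence would be accepted and has the required property. The probability that the trial produces any one such sequence is its $\nu$-probability multiplied by
\[
\Lambda^{-1}\bigl(1+|Z|/|P|\bigr)^{-s}\ge\Lambda^{-1}N^{-(D-1-2\gamma)} .
\]
So all $Q$ trials fail for this pair with probability at most $\exp(-N^{1+\gamma}/(2\Lambda))$. There are at most $3^N$ pairs, and the claim follows.

Fix a successful outcome, and add the empty set and all singletons to the accepted sets. Let $A\subseteq[N]$ and $Z=[N]\setminus A$. While the uncovered part $P$ of $A$ has at least $N/\log^2N$ points, use the set provided by the claim. Then finish with singletons.

A step that starts with $|P|=i$ covers $s\ge(1-\gamma)\sigma_Z(i)$ new points. Since $\sigma_Z$ is nondecreasing, $\sum_{i-s<l\le i}1/\sigma_Z(l)\ge1-\gamma$. Hence the number of these steps is at most
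\[
\frac1{1-\gamma}\sum_{l=1}^{|A|}\frac1{\sigma_Z(l)}
=\frac{\gamma|A|+\log\binom N{|A|}}{(1-\gamma)(D-1-2\gamma)\log N}
\le\frac{(1+\gamma)N}{(1-\gamma)(D-1-2\gamma)\log N}.
\]
Let $\gamma$ tend to $0$ slowly with $N$. We obtain families on $[N]$ in which every subset of $[N]$ is a union of at most $(1+o(1))N/((D-1)\log N)$ members.

Let $\cH$ be the union of these families, placed on disjoint ground sets. Then $\VC(\Or_T\langle\cH\rangle)\ge(D-1-o(1))\,T\log T$. Two distinct members of $\cH$ share fewer than $D$ points, so no set of size $D+1$ is shattered. Finally, \eqref{eq:vote} forces $\vc(\cH)\ge D$, and therefore $\VC(\cH)=\vc(\cH)=D$.
\end{proof}

\begin{thebibliography}{ADHMS16}

\bibitem[ADHMS16]{ADHMS} M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson and S. Starchenko, Vapnik--Chervonenkis density in some theories without the independence property, I, \emph{Trans. Amer. Math. Soc.} 368 (2016).

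\bibitem[BEHW89]{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, \emph{J. ACM} 36 (1989).

\bibitem[BF17]{BF} D. Bilyk and N. Feldheim, The two-dimensional small ball inequality and binary nets, \emph{J. Fourier Anal. Appl.} 23 (2017).

\bibitem[BH89]{BH} E. Baum and D. Haussler, What size net gives valid generalization?, \emph{Neural Computation} 1 (1989).

\bibitem[BHK90]{BHK} E. Barkai, D. Hansel and I. Kanter, Statistical mechanics of a multilayered neural network, \emph{Phys. Rev. Lett.} 65 (1990).

\bibitem[BHLM19]{BHLM} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, \emph{J. Mach. Learn. Res.} 20 (2019).

\bibitem[CHLL97]{CHLL} G. Cohen, I. Honkala, S. Litsyn and A. Lobstein, \emph{Covering Codes}, North-Holland, 1997.

\bibitem[CMK19]{CMK} M. Csik\'os, N. Mustafa and A. Kupavskii, Tight lower bounds on the VC-dimension of geometric set systems, \emph{J. Mach. Learn. Res.} 20 (2019); see also arXiv:1807.07924.

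\bibitem[EA07]{EA} D. Eisenstat and D. Angluin, The VC dimension of $k$-fold union, \emph{Inform. Process. Lett.} 101 (2007).

\bibitem[Eis09]{E} D. Eisenstat, $k$-fold unions of low-dimensional concept classes, \emph{Inform. Process. Lett.} 109 (2009).

\bibitem[FS97]{FS} Y. Freund and R. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, \emph{J. Comput. System Sci.} 55 (1997).

\bibitem[HLW94]{HLW} D. Haussler, N. Littlestone and M. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, \emph{Inform. and Comput.} 115 (1994).

\bibitem[ILL89]{ILL} R. Impagliazzo, L. Levin and M. Luby, Pseudo-random generation from one-way functions, \emph{Proc. STOC}, 1989.

\bibitem[JL10]{JL} H. Johnson and M. Laskowski, Compression schemes, stable definable families, and o-minimal structures, \emph{Discrete Comput. Geom.} 43 (2010).

\bibitem[KCS+26]{Kr} A. Kratsios, G. Cousins, H. S\'aez de Oc\'ariz Borde, B. J. Kim and S. Brugiapaglia, Every feedforward neural network definable in an o-minimal structure has finite sample complexity, arXiv:2605.07097.

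\bibitem[KM00]{KM} M. Karpinski and A. Macintyre, Approximating volumes and integrals in o-minimal and $p$-minimal theories, \emph{Quad. Mat.} 6 (2000).

\bibitem[PT13]{PT} J. Pach and G. Tardos, Tight lower bounds for the size of epsilon-nets, \emph{J. Amer. Math. Soc.} 26 (2013).

\bibitem[Sak95]{S} A. Sakurai, On the VC-dimension of depth four threshold circuits and the complexity of Boolean-valued functions, \emph{Theoret. Comput. Sci.} 137 (1995).

\bibitem[SB14]{SB} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}, Cambridge University Press, 2014.

\bibitem[Usv19]{U} A. Usvyatsov, On sample complexity of neural networks, arXiv:1910.11080.

\bibitem[vdD98]{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
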